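# The limits of randomized truncation for matrix product states

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture of states of Schmidt rank $k$ can approximate a bipartite pure state quadratically better, in trace distance, than any single such state. Harrow, Lowe and Witteveen showed how to find the best mixture efficiently, and proposed applying it to each bond of a matrix product state (MPS). We determine how much of this advantage survives on a chain in the worst case.

Suppose that each of $m$ cuts, taken alone, admits a rank-$k$ mixture with error $\delta$. For fixed $m$, any $k\ge2$ and unrestricted local dimension, the worst-case error of the best mixture of MPS of bond dimension $k$ is $\Theta(\delta^{m/(2m-1)})$. An efficient sampler attains this bound for MPS inputs. The advantage can vanish entirely on $O(\log(1/\delta))$ qubits. It is also NP-hard to detect. For every sufficiently small constant $\varepsilon$, given an MPS whose best pure truncation has error $\Theta(\sqrt\varepsilon)$, it is NP-hard to decide whether the best mixture has error $O(\varepsilon)$ or $\Omega(\sqrt\varepsilon)$. This holds even with any constant factor of slack in the bond dimension.

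We also find the exact worst-case exponents for power-law Schmidt spectra, and construct gapped ground states that lose almost all of the advantage at fixed bond dimension. Finally, we give a state on which bond-by-bond optimal randomized truncation has error close to 1, while deterministic truncation has error close to 0.

## 1 Introduction

If a quantum state can be compressed accurately across each cut of a chain, can it be compressed across all the cuts at once? For deterministic truncation the answer is yes. Discarding Schmidt weight $\varepsilon_j$ at cut $j$ gives an MPS within trace distance $(\sum_j\varepsilon_j)^{1/2}$ of the target [VC06, Ose11]. This is why the accuracy of an MPS can be judged one bond at a time.

Harrow, Lowe and Witteveen [HLW25] studied *randomized* truncation, in which the target is approximated by a mixture of low-rank states. On a single cut this can lower the error from $\sqrt\varepsilon$ to $O(\varepsilon)$, and they give efficient algorithms for the optimal mixture. They suggest using these algorithms for MPS, support the suggestion numerically, and note that successive truncations need not be globally optimal. This leaves open whether some mixture of MPS always inherits the single-cut advantage, and whether a good mixture can be found when it exists.

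We show that the answer to the first question is no, and find the exact exponent that can be guaranteed for each number of cuts. The answer to the second is also no, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

### 1.1 Simple example

Consider a chain with $m$ bonds, each made of two four-dimensional registers on neighboring sites. Let

$$
v=\sqrt{1-\varepsilon}\,(e_0\otimes e_0)^{\otimes m}+\sqrt{\varepsilon}\,\Phi^{\otimes m},\qquad \Phi=\frac1{\sqrt3}\sum_{i=1}^3e_i\otimes e_i ,
$$

with $\varepsilon\le1/4$, and take $k=2$. Keeping only the first term gives error $\sqrt\varepsilon$.

At any one cut we can do much better. Replace $\Phi$ on that bond by $\sqrt3\,e_i\otimes e_i$ for a uniformly random $i$. The result has Schmidt rank 2 and mean $v$, and the corresponding mixture has error at most $2\varepsilon$.

The price is that the weight of the second term triples. Doing the same on every bond raises it to $3^m\varepsilon$, which is soon too large. No other ensemble avoids this problem. Lemma 2.5 shows that every mixture of MPS of bond dimension 2 has error at least

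$$
\sqrt{\varepsilon(1-\varepsilon)}-\tfrac12(2/3)^m .
$$

For $m\ge\log_{3/2}(1/\varepsilon)$ this is at least $\sqrt\varepsilon-\varepsilon$. So on $O(\log(1/\varepsilon))$ qubits, every cut can show the full quadratic advantage while mixing gains nothing to leading order.

### 1.2 Overview of results

Let $T_k(v)$ be the trace distance from $v$ to the nearest mixture of MPS of bond dimension at most $k$. Let $\delta_j$ be the same quantity when only cut $j$ is constrained, and let $\Delta=\sum_j\delta_j$. The $\delta_j$ are the quantities computed in [HLW25]. Earlier work gives $\max_j\delta_j\le T_k(v)\le\sqrt\Delta$.

**The exponent for $m$ cuts.** Our first result also covers the case where the bond dimension may grow by an integer factor $C\ge1$.

**Theorem 1.1** (Informal; see Theorem 4.1). *Fix $m$ and let $k\ge2$. Among states of any local dimension with $\delta_j\le\delta$ at all $m$ cuts, the worst-case value of $T_{Ck}$ is*

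$$
\Theta\big((\delta/C)^{m/(2m-1)}+\delta\big).
$$

*For a target given as an MPS, an ensemble attaining this bound can be sampled efficiently.*

At $C=1$ the exponents are $1,\frac23,\frac35,\frac47,\dots$, and they decrease to the deterministic value $\frac12$.

The theorem can also be read in terms of memory. To guarantee error $O(\delta)$, pure states need $C=\Theta(\delta^{-1})$ and mixtures need $C=\Theta(\delta^{-1+1/m})$. The worst-case saving on $m$ cuts is therefore the $m$th root of the saving on one cut.

**Hardness of approximation.** If the best pure approximation has infidelity $\varepsilon$, then $T_k(v)$ lies between $\varepsilon$ and $\sqrt\varepsilon$. It is hard to tell the two ends of this range apart.

**Theorem 1.2** (Informal; see Theorem 3.2). *Fix $C$ and a sufficiently small $\varepsilon>0$. Given $k$ and an MPS $v$ on qubits whose optimal infidelity is $\Theta(\varepsilon)$, it is NP-hard to distinguish $T_k(v)\le8C\varepsilon$ from $T_{Ck}(v)\ge\sqrt\varepsilon-2\varepsilon$.*

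**Power laws and ground states.** Suppose that the $i$th Schmidt coefficient is at most $i^{-\gamma}$ at every cut. We find the worst-case exponent for all fixed $m$ and $\gamma>1/2$ (Theorem 5.1). Up to logarithms, the full quadratic advantage holds exactly when $\gamma\ge(m+1)/2$. The case $m=1$ closes a gap between the upper and lower bounds in [HLW25, Section 6.2].

A spectral gap does not restore the advantage at fixed $k$. For every $\eta>0$ we construct uniformly gapped chains with a small coupling $g$, and local dimension depending only on $k$ and $\eta$, whose ground states have $\Delta=O(g^2)$ but $T_k=\Omega(g^{1+\eta})$ (Theorem 5.3).

**Sequential truncation.** The procedure tested in [HLW25] applies the trace-distance-optimal ensemble at each bond in turn. We give a state on $O(\log(1/\varepsilon))$ sites where, for $k=2$, this procedure has error at least $1-2\varepsilon$. The deterministic sweep has error at most $\sqrt\varepsilon$ (Theorem 6.1).

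### 1.3 Related work

**Randomized approximation of states.** The closest work is [HLW25]. We use its single-cut inclusion probabilities and its covariance bound for subset sampling. The use of rank-one tests to bound the distance to a convex hull appears there and in [AKT24]. The principle that an unbiased random approximation has second-order error underlies randomized compiling [Cam17, Has16]. Minimum-variance unbiased low-rank approximations of a matrix are found in [BGM+19, BCH25].

**Sampling in tensor networks.** Ferris [Fer15] proposed inserting unbiased random low-rank operators on the bonds of a network, and Todo [Tod24] discusses the exponential growth of variance in such schemes. Our sampler is of this type. Our contribution is the choice of probabilities, the analysis, and the proof that no mixture of MPS has a better worst-case exponent.

**Pure MPS approximations.** Soleimanifar and Wright [SW22] showed that the best overlap of an MPS with a chain of identical entangled pairs is multiplicative. Lemma 2.4 extends the maximally entangled case to superpositions of such chains.

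Cedillo Vayson de Pradenne and Cotler [CC26] study the overlap norm used below, including a squared-sum bound over orthogonal sectors like the one in Lemma 2.1. They show that at bond dimension $2k$ one can efficiently come within a factor 2 of the best squared Euclidean error at bond dimension $k$. Corollary 3.3 rules out an analogue for mixtures in trace distance, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

**Hardness.** The hardness result in [HLW25] concerns mixed targets. For pure tripartite targets, the best product approximation and the tensor nuclear norm are NP-hard to compute [HL13, FL18]. Theorem 1.2 instead gives a gap that spans the whole possible range, up to constants. It relies on a theorem of Guruswami and Lee about hypergraph coloring [GL18].

### 1.4 Proof techniques and intuition

The exponent comes from the example above. Give the second term Schmidt rank $Kk$ on each bond. One cut then costs $\delta\approx K\varepsilon$. On the whole chain we can either sample this term, at cost $K^m\varepsilon$, or drop it, at cost $\sqrt\varepsilon$. The costs agree when $\varepsilon=K^{-2m}$, and then both equal $\delta^{m/(2m-1)}$.

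For the upper bound, the difficulty is that Schmidt projectors at different cuts do not commute. We take all the projectors from the original state and apply them in nested order. The variance then expands over measures whose marginals are dominated by the Schmidt weights. This reduces it to an $m$th moment at each cut.

For hardness, we superpose many locally orthogonal chains of entangled pairs. We show that any MPS must divide its bond dimension among these branches at every cut. A bond can then encode a hyperedge, so that the branches retained by one MPS form an independent set. A good mixture has to cover all the branches, as a coloring does.

### 1.5 Open questions

**A fixed Hamiltonian.** Our ground-state example fixes $k$ and sends a coupling to zero. Does the quadratic advantage hold for a fixed gapped chain as $k\to\infty$?

**Dependence on the length.** The terms of order $\delta^{m/(2m-1)}$ in our upper and lower bounds differ by a factor $O(\sqrt m)$. We do not know the optimal prefactor.

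**Bounded parameters.** In our reduction, both $m$ and $k$ grow. How well can $T_k$ be approximated when one of them is fixed?

### 1.6 Notation

A chain has $m+1$ sites of finite dimension. Cut $j\in[m]$ separates sites $1,\dots,j$ from the rest. We write $\mathcal M_k$ for the set of vectors, of any norm, with Schmidt rank at most $k$ at every cut. These are the open-boundary MPS of bond dimension at most $k$.

The Euclidean norm is $\|\cdot\|$. For a unit vector $v$ and a density matrix $\sigma$, we set $T(v,\sigma)=\frac12\|vv^\dagger-\sigma\|_1$. The quantities $\delta_j$ and $\Delta$ always refer to rank $k$, and $\chi$ denotes an arbitrary bond dimension. The running time of our sampler is counted in arithmetic operations and singular value decompositions.

## 2 Quantifying the distance to mixtures of MPS

Define

$$
\|y\|_{(\chi)}=\max\{|\langle y,w\rangle|:w\in\mathcal M_\chi,\ \|w\|=1\},\qquad \varepsilon_\chi(v)=1-\|v\|_{(\chi)}^2 .
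$$

Measuring the projector onto a unit vector $y$ shows that

$$
T_\chi(v)\ge|\langle y,v\rangle|^2-\|y\|_{(\chi)}^2. \tag{1}
$$

Taking $y=v$ gives $T_\chi(v)\ge\varepsilon_\chi(v)$. The best pure approximation has error $\sqrt{\varepsilon_\chi(v)}$.

Most of our lower bounds use the following choice of $y$.

**Lemma 2.1.** *Let $v=\sqrt{1-\varepsilon}\,v_0+\sqrt\varepsilon\,v_1$ for unit vectors $v_0,v_1$. Suppose that an orthogonal projector $P$ on a single site satisfies $Pv_0=0$ and $Pv_1=v_1$. Then*

$$
T_\chi(v)\ge\sqrt{\varepsilon(1-\varepsilon)}-\tfrac12\|v_1\|_{(\chi)}^2 .
$$

*Proof.* Let $y=(v_0+v_1)/\sqrt2$, so that $|\langle y,v\rangle|^2=\frac12+\sqrt{\varepsilon(1-\varepsilon)}$. If $w\in\mathcal M_\chi$ is a unit vector, then $Pw\in\mathcal M_\chi$. Hence

$$
\sqrt2\,|\langle y,w\rangle|\le\|(I-P)w\|+\|v_1\|_{(\chi)}\|Pw\|\le\big(1+\|v_1\|_{(\chi)}^2\big)^{1/2}.
$$

Now apply (1). ∎

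Our upper bounds come from random vectors with small bias and variance.

**Lemma 2.2.** *Let $v$ be a unit vector. Let $X$ be a finitely supported random vector in $\mathcal M_\chi$ with mean $u\ne0$ and $\mathbb E\|X-u\|^2\le V$.*

1. *If $u=v$, then $T_\chi(v)\le V$.*
2. *Let $w=X/\|X\|$, or a fixed product state if $X=0$. Then $T(v,\mathbb E\,ww^\dagger)\le\|v-u\|+3V/\|u\|^2$.*

*Proof.* Put $Z=X-u$. For the first claim, use the mixture

$$
\frac{\mathbb E\,XX^\dagger}{\mathbb E\|X\|^2}=\frac{vv^\dagger+\mathbb E\,ZZ^\dagger}{1+\mathbb E\|Z\|^2}.
$$

For the second, let $\hat u=u/\|u\|$. The trace distance between two pure states is the Euclidean distance from one to the complex line through the other. So $T(v,\hat u\hat u^\dagger)\le\|v-u\|$ and $T(\hat u,ww^\dagger)\le\|Z\|/\|u\|$.

Take expectations in $XX^\dagger=\|u+Z\|^2ww^\dagger$ and use $\mathbb EZ=0$. This gives

$$
\|u\|^2(\mathbb E\,ww^\dagger-\hat u\hat u^\dagger)=\mathbb E\,ZZ^\dagger-\mathbb E\big[\|Z\|^2ww^\dagger\big]-2\,\mathbb E\big[\operatorname{Re}\langle u,Z\rangle\,(ww^\dagger-\hat u\hat u^\dagger)\big].
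$$

The three terms have trace norm at most $V$, $V$ and $4V$. The claim follows from the triangle inequality. ∎

We next introduce the states used in our constructions.

**Definition 2.3** (Branch states). Fix a finite set of labels $a$ and positive integers $D_{a,j}$ for $j\in[m]$. Bond $j$ consists of two copies of $\bigoplus_a\mathbb C^{D_{a,j}}$: a left register in site $j$ and a right register in site $j+1$. Set

$$
\Phi_{a,j}=D_{a,j}^{-1/2}\sum_{i=1}^{D_{a,j}}e_{a,i}\otimes e_{a,i},\qquad \varphi_a=\bigotimes_{j=1}^m\Phi_{a,j}.
$$

A *branch state* is a vector $\sum_ac_a\varphi_a$.

At cut $j$, branch $a$ contributes $D_{a,j}$ Schmidt coefficients equal to $|c_a|/\sqrt{D_{a,j}}$. The next lemma says that the branches compete for bond dimension. It applies to every MPS, including those that do not respect the labels.

**Lemma 2.4.** *For every unit vector $w\in\mathcal M_\chi$ there are numbers $x_{a,j}\in[0,1]$, with $\sum_ax_{a,j}D_{a,j}\le\chi$ for each $j$, such that for all coefficients $c_a$,*

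$$
\Big|\Big\langle\sum_ac_a\varphi_a,\,w\Big\rangle\Big|^2\le\sum_a|c_a|^2\prod_{j=1}^mx_{a,j}.
$$

*Proof.* Let $E_j$ be the support of the reduced state of $w$ to the right of cut $j$. Let $G^{(j)}_{a,i}$ be the map that contracts the right register of bond $j$ with $e_{a,i}$, restricted to $E_j$. The Frobenius norms of these maps satisfy $\sum_{a,i}\|G^{(j)}_{a,i}\|_F^2=\dim E_j\le\chi$. So the numbers

$$
x_{a,j}=\min\Big\{1,\ \frac1{D_{a,j}}\sum_i\|G_{a,i}^{(j)}\|_F^2\Big\}
$$

obey the stated constraints.

Fix $a$, and let $P_a$ project onto label $a$ in site 1. Put $z_0=P_aw$, and obtain $z_j$ from $z_{j-1}$ by contracting bond $j$ with $\Phi_{a,j}$. Then $z_m=\langle\varphi_a,w\rangle$.

The vector $z_{j-1}$ arises from $w$ by a linear map on sites $1,\dots,j$. It therefore lies in the tensor product of the left register of bond $j$ with $E_j$. Let $f_i\in E_j$ be its component along $e_{a,i}$. By Cauchy–Schwarz,

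$$
\|z_j\|^2=\frac1{D_{a,j}}\Big\|\sum_iG^{(j)}_{a,i}f_i\Big\|^2\le\frac1{D_{a,j}}\Big(\sum_i\|G^{(j)}_{a,i}\|_F^2\Big)\|z_{j-1}\|^2 .
$$

Also $\|z_j\|\le\|z_{j-1}\|$, so $\|z_j\|^2\le x_{a,j}\|z_{j-1}\|^2$. It follows that $|\langle\varphi_a,w\rangle|^2\le\|P_aw\|^2\prod_jx_{a,j}$. Since $\sum_a\|P_aw\|^2=1$, Cauchy–Schwarz over $a$ finishes the proof. ∎

Write $v(\varepsilon,D)=\sqrt{1-\varepsilon}\,\varphi_0+\sqrt\varepsilon\,\varphi_1$ for the two-branch state with $D_{0,j}=1$ and $D_{1,j}=D$ on every bond.

**Lemma 2.5.** *If $2\le k\le D$, the state $v(\varepsilon,D)$ has $\delta_j\le2\varepsilon D/k$ at every cut. For every $\chi$ and $D$,*

$$
T_\chi(v(\varepsilon,D))\ge\sqrt{\varepsilon(1-\varepsilon)}-\tfrac12(\chi/D)^m .
$$

*Proof.* At cut $j$, keep $\varphi_0$ and a uniformly random set of $k-1$ of the other $D$ Schmidt terms. Multiply those terms by $D/(k-1)$. The result is unbiased and has variance $\varepsilon(D/(k-1)-1)\le2\varepsilon D/k$. The first claim follows from Lemma 2.2, applied to the two sides of the cut.

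Lemma 2.4 gives $\|\varphi_1\|_{(\chi)}^2\le(\chi/D)^m$. The second claim then follows from Lemma 2.1. ∎

**Remark 2.6** (Qubits). Encode the basis vectors of each register as computational basis states of qubits, keeping the registers in their order along the chain. The lower bounds above remain valid. Indeed, enlarging the sites does not change $\|y\|_{(\chi)}$, because single-site projections preserve $\mathcal M_\chi$, and adding cuts can only decrease it.

Across a cut inside bond $j$, the branch $\varphi_a$ is a sum of $D_{a,j}$ orthogonal product vectors. Across a cut between bonds it is a product vector. So the bound on $\delta_j$ in Lemma 2.5 holds at every qubit cut. Moreover, a branch state has bond dimension at most $\max_j\sum_{a:c_a\ne0}D_{a,j}$ on the qubit chain.

## 3 Computational hardness for pure states

A set of vertices in a hypergraph is *independent* if it contains no hyperedge. We use the following theorem, in which the vertices carry a given probability measure $\mu$.

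**Theorem 3.1** (Guruswami and Lee [GL18]). *Fix integers $Q,\ell\ge2$ and $\varepsilon>0$. Given a $Q\ell$-uniform hypergraph, it is NP-hard to distinguish the following cases.*

- *Yes: there is an $\ell$-coloring of the vertices in which every hyperedge contains each color at least $Q-1$ times.*
- *No: every independent set has measure at most $\varepsilon$.*

In the next theorem, an MPS is specified by its tensors, whose entries are square roots of rationals.

**Theorem 3.2.** *Fix an integer $C\ge1$ and a rational $0<\varepsilon<(8C+3)^{-2}$. Given an integer $k$ and a normalized MPS $v$ on qubits, it is NP-hard to distinguish*

$$
T_k(v)\le8C\varepsilon\qquad\text{from}\qquad T_{Ck}(v)\ge\sqrt\varepsilon-2\varepsilon .
$$

*This holds under the promise that $\varepsilon/2\le\varepsilon_{Ck}(v)\le\varepsilon_k(v)\le2\varepsilon$.*

*Proof.* Apply Theorem 3.1 with $Q=\ell=4C$. Let $U$ be the vertex set and let $r=\ell^2$ be the size of a hyperedge. Add one more hyperedge $e_*$ consisting of $r$ new vertices.

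The labels are $0$, the vertices of $U$ and the vertices of $e_*$. Let $B$ be the number of labels. For each hyperedge $e$, including $e_*$, create $t=\lceil\log_2(1/\varepsilon)\rceil$ bonds. On these bonds, set $D_{a,j}=B$ for $a\in e$ and $D_{a,j}=1$ otherwise. Put $k=2\ell B$, so that $Ck=rB/2$, and define

$$
v=\sqrt{1-2\varepsilon}\,\varphi_0+\sqrt\varepsilon\,v_1+\sqrt{\varepsilon/r}\sum_{a\in e_*}\varphi_a,\qquad v_1=\sum_{a\in U}\sqrt{\mu_a}\,\varphi_a .
$$

By Remark 2.6, this is an MPS of polynomial size on qubits. Its tensors are direct sums over the branches and can be written down in polynomial time.

*The promise.* The product state $\varphi_0$ shows that $\varepsilon_k(v)\le2\varepsilon$. At a bond belonging to $e_*$, the branches in $e_*$ contribute $2Ck$ equal Schmidt coefficients of total weight $\varepsilon$. Any choice of $Ck$ coefficients omits at least half of them. The Eckart–Young theorem gives $\varepsilon_{Ck}(v)\ge\varepsilon/2$.

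*Yes instances.* Extend the coloring evenly to $e_*$. Each color then occurs at most $\ell^2-(\ell-1)^2=2\ell-1$ times in any hyperedge.

Choose a color uniformly at random. Form $X$ from $v$ by keeping branch $0$, multiplying the branches of that color by $\ell$, and deleting the others. The bond dimension of $X$ is at most $(2\ell-1)B+B=k$. Its mean is $v$ and its variance is $2(\ell-1)\varepsilon$. Lemma 2.2 gives $T_k(v)\le8C\varepsilon$.

*No instances.* Let $w\in\mathcal M_{Ck}$ be a unit vector. Take $x_{a,j}$ from Lemma 2.4 and put $\pi_a=\prod_jx_{a,j}$.

On each bond belonging to a hyperedge $e$ we have $\sum_{a\in e}x_{a,j}\le r/2$. The AM–GM inequality gives $\prod_{a\in e}x_{a,j}\le2^{-r}$. Multiplying over the $t$ bonds of $e$, and bounding the other factors by 1, we obtain $\prod_{a\in e}\pi_a\le\varepsilon^r$.

Hence $\{a\in U:\pi_a>\varepsilon\}$ is independent and has measure at most $\varepsilon$. Therefore

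$$
|\langle v_1,w\rangle|^2\le\sum_{a\in U}\mu_a\pi_a\le2\varepsilon .
$$

Apply Lemma 2.1, with $P$ the projector onto the labels in $U$ at site 1. This gives $T_{Ck}(v)\ge\sqrt{\varepsilon(1-\varepsilon)}-\varepsilon\ge\sqrt\varepsilon-2\varepsilon$. ∎

Good ensembles are also hard to sample from.

**Corollary 3.3.** *Fix $C$ and $\varepsilon$ as above. Suppose that a randomized polynomial-time algorithm, whenever $T_k(v)\le8C\varepsilon$, outputs a normalized MPS $w$ of bond dimension at most $Ck$ with $T(v,\mathbb E\,ww^\dagger)\le\sqrt\varepsilon-3\varepsilon$. Then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

*Proof.* In the reduction, the test vector $y$ of Lemma 2.1 is an explicit MPS. So we can efficiently evaluate $|\langle y,v\rangle|^2-|\langle y,w\rangle|^2$ to high precision. On a yes instance its mean is at most $\sqrt\varepsilon-3\varepsilon$. On a no instance it is at least $\sqrt\varepsilon-2\varepsilon$ for every valid output. Run the algorithm $O(\varepsilon^{-2})$ times. Reject if any run fails to give a valid output in time, and otherwise decide from the sample mean. ∎

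## 4 Approximations across many cuts

This section proves the following theorem.

**Theorem 4.1.** *Let $m,k,C$ be positive integers and let $\alpha=m/(2m-1)$.*

1. *Every unit vector $v$ on a chain with $m$ cuts satisfies*
$$
T_{Ck}(v)\le22\,(\Delta/C)^\alpha+4\Delta .
$$
*If $v$ is given as an MPS, an ensemble attaining this bound can be sampled in polynomial time.*
2. *If $k\ge2$ and $0<\delta\le1$, there is a unit vector $v$ on some chain with $m$ cuts such that $\delta_j\le\delta$ for all $j$ and*
$$
T_{Ck}(v)\ge\tfrac18\max\{(\delta/C)^\alpha,\ \delta\}.
$$

We first analyze a sampler with arbitrary inclusion probabilities. We then choose these probabilities from the single-cut optima.

### 4.1 Sampling all bonds at once

Let $q\in[0,1]^n$ satisfy $\sum_iq_i\le\chi$, where $\chi$ is an integer. We need a random set $S$ with $|S|\le\chi$ and $\Pr[i\in S]=q_i$, whose indicator variables have covariance matrix

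$$
\Sigma\preceq2\operatorname{diag}\big(q_i(1-q_i)\big). \tag{2}
$$

To obtain one, add a dummy index so that the probabilities sum to an integer. Dependent rounding [Sri01] samples, in linear time, a set of exactly that size with these marginals and nonpositive pairwise covariances. As in [HLW25, Lemma 8.7], the rows of the covariance matrix sum to zero. So $2\operatorname{diag}(\Sigma)-\Sigma$ is diagonally dominant and hence positive semidefinite. Deleting the dummy index gives (2).

Let $\rho_j$ be the reduced state of $v$ on sites $1,\dots,j$. Write $\rho_j=\sum_ip_{j,i}P_{j,i}$, with $p_{j,i}>0$ and mutually orthogonal rank-one projectors $P_{j,i}$. Given probabilities with $\sum_iq_{j,i}\le\chi$ for each $j$, draw independent sets $S_j$ as above. Define

$$
A_j=\sum_{i\in S_j}\frac{P_{j,i}}{q_{j,i}},\qquad X=A_1A_2\cdots A_mv. \tag{3}
$$

The operator $A_j$ has rank at most $\chi$ on sites $1,\dots,j$, and the operators applied after it act to the left of cut $j$. Thus $X\in\mathcal M_\chi$.

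In the canonical form of an MPS [Vid03], the first $j$ tensors produce the left Schmidt vectors at cut $j$. In that form, (3) inserts the diagonal matrix with entries $1/q_{j,i}$ for $i\in S_j$, and zero elsewhere, on bond $j$. So $X$ can be sampled and normalized efficiently.

**Lemma 4.2.** *Let $w$ be the normalization of $X$, as in Lemma 2.2. Then $T(v,\mathbb E\,ww^\dagger)\le2\sqrt b+4V$, where*

$$
b=\sum_j\sum_{i:\,q_{j,i}=0}p_{j,i},\qquad V=\frac1m\sum_j\sum_{i:\,q_{j,i}>0}p_{j,i}\Big[\Big(\frac2{q_{j,i}}-1\Big)^m-1\Big].
$$

*Proof.* In this proof, sums over $i$ run over the indices with $q_{j,i}>0$. Let $\Pi_j=\sum_iP_{j,i}=\mathbb EA_j$. The mean of $X$ is $u=\Pi_1\cdots\Pi_mv$.

*Domination of reduced states.* For each $j$, let $\mathcal Q_j$ be either of the maps

$$
\omega\mapsto\Pi_j\omega\Pi_j\qquad\text{or}\qquad\omega\mapsto\sum_iP_{j,i}\,\omega\,P_{j,i}.
$$

Both are positive and trace nonincreasing, and both send $\rho_j$ to $\Pi_j\rho_j\Pi_j\preceq\rho_j$. We claim that

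$$
\operatorname{tr}_{>j}\big[\mathcal Q_{j+1}\circ\cdots\circ\mathcal Q_m(vv^\dagger)\big]\preceq\rho_j , \tag{4}
$$

where $\operatorname{tr}_{>j}$ traces out the sites to the right of cut $j$. This is an equality for $j=m$. Applying $\mathcal Q_j$ to both sides and tracing out site $j$ gives the claim for $j-1$.

*Bias.* The two terms in

$$
v-u=(I-\Pi_1)v+\Pi_1(v-\Pi_2\cdots\Pi_mv)
$$

are orthogonal. Iterating gives $\|v-u\|^2\le\sum_j\|(I-\Pi_j)v\|^2=b$. By (4), applying $\Pi_j$ to $\Pi_{j+1}\cdots\Pi_mv$ lowers the squared norm by at most $\operatorname{tr}[(I-\Pi_j)\rho_j]$. Hence $\|u\|^2\ge1-b$.

*Variance.* Put $r_{j,i}=2(1/q_{j,i}-1)$. For every $\omega\succeq0$,

$$
\mathbb E\,A_j\omega A_j\preceq\Pi_j\omega\Pi_j+\sum_ir_{j,i}P_{j,i}\,\omega\,P_{j,i}.
$$

Indeed, by (2), the difference between the two sides is $\sum_{i,i'}G_{ii'}P_{j,i}\,\omega\,P_{j,i'}$ for a positive semidefinite matrix $G$. Using independence, apply this bound at each cut and take the trace:

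$$
\mathbb E\|X\|^2\le\sum_{J\subseteq[m]}\ \sum_{\mathbf i=(i_j)_{j\in J}}\nu_J(\mathbf i)\prod_{j\in J}r_{j,i_j},\qquad\nu_J(\mathbf i)=\|Y_1\cdots Y_mv\|^2 .
$$

Here $Y_j=P_{j,i_j}$ for $j\in J$, and $Y_j=\Pi_j$ otherwise. The term $J=\emptyset$ equals $\|u\|^2$.

Fix $j\in J$ and $i_j=i$, and sum $\nu_J$ over the other indices. At every other cut $l$, this produces one of the two maps $\mathcal Q_l$. The maps with $l<j$ do not increase the trace, and those with $l>j$ are covered by (4). So the sum is at most $\operatorname{tr}(P_{j,i}\rho_j)=p_{j,i}$.

For $|J|=t\ge1$, the AM–GM inequality gives $\prod_{j\in J}r_{j,i_j}\le\frac1t\sum_{j\in J}r_{j,i_j}^t$. Each $j$ lies in $\binom{m-1}{t-1}=\frac tm\binom mt$ sets of size $t$. Therefore

$$
\mathbb E\|X-u\|^2=\mathbb E\|X\|^2-\|u\|^2\le\frac1m\sum_j\sum_ip_{j,i}\sum_{t=1}^m\binom mt r_{j,i}^t=V .
$$

If $b\le1/4$, Lemma 2.2 now gives error at most $\sqrt b+4V$. If $b>1/4$, the claimed bound exceeds 1. ∎

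### 4.2 Choosing the inclusion probabilities

The next lemma restates the single-cut solution of [HLW25, Section 4] in the form we need. We include a direct proof.

**Lemma 4.3.** *Let $p_1,\dots,p_n>0$ be the squared Schmidt coefficients of a bipartite state. Let $\delta$ be its trace distance to the mixtures of states of Schmidt rank at most $k$. There is $q\in[0,1]^n$ with $\sum_iq_i\le k$ and*

$$
\sum_ip_i\,\frac{1-q_i}{q_i+\delta}\le\delta. \tag{5}
$$

*Proof.* If $\delta=0$, then $n\le k$ and we take $q_i=1$.

Otherwise, let $y\in\mathbb R^n$ satisfy $\sum_iy_i\sqrt{p_i}=1$, and view it as a vector in the span of the Schmidt terms. By Eckart–Young, $\|y\|_{(k)}^2$ is the sum of the $k$ largest $y_i^2$. This equals the maximum of $\sum_iq_iy_i^2$ over admissible $q$. So (1), applied to $y/\|y\|$, gives

$$
\max_q\sum_i(q_i+\delta)y_i^2\ge1 .
$$

The sum is convex in $y$ and affine in $q$, and $q$ ranges over a compact convex set. By the minimax theorem, a single $q$ works for all such $y$. Minimizing over $y$ gives $\sum_ip_i/(q_i+\delta)\le1$. Multiply by $1+\delta$ and subtract $\sum_ip_i=1$ to obtain (5). ∎

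We may take $q$ to be the minimizer of $\sum_ip_i/(q_i+\delta)$. It is obtained by clipping $\sqrt{p_i}/\theta-\delta$ to $[0,1]$ for a suitable $\theta$. Both $\delta$ and these probabilities are computed efficiently in [HLW25, Section 4].

*Proof of Theorem 4.1, part 1.* We may assume $0<\Delta\le1/4$, since the other cases are immediate. Take $q_{j,i}$ from Lemma 4.3 at each cut. For $0<t\le1/2$, inequality (5) implies

$$
\sum_{i:\,q_{j,i}<t}p_{j,i}\le\frac{\delta_j(t+\delta_j)}{1-t}\le2\delta_j(t+\delta_j). \tag{6}
$$

Put $\Lambda=\Delta/C$ and $\tau=2\Lambda^{1/(2m-1)}$. We apply Lemma 4.2 with $\chi=Ck$ and modified probabilities $q'$.

*Case $\tau\le1/2$.* Let $t_j=\max\{\tau/C,\delta_j\}\le1/2$, and set

$$
q'_{j,i}=\begin{cases}\min\{1,Cq_{j,i}\},&q_{j,i}\ge t_j,\\0,&q_{j,i}<t_j.\end{cases}
$$

By (6),

$$
b\le4\sum_j\delta_jt_j\le4\tau\Lambda+4\Delta^2=8\Lambda^{2\alpha}+4\Delta^2 .
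$$

Every retained index has $q'\ge\tau$ and $q\ge\delta_j$. For such an index,

$$
\frac1{q'}-1\le\frac{1-q}{Cq}\le\frac2C\cdot\frac{1-q}{q+\delta_j},\qquad\Big(\frac2{q'}-1\Big)^m-1\le2m\Big(\frac1{q'}-1\Big)\Big(\frac2\tau\Big)^{m-1}.
$$

Together with (5), these give $V\le4\Lambda(2/\tau)^{m-1}=4\Lambda^\alpha$. The error is at most $(2\sqrt8+16)\Lambda^\alpha+4\Delta$, as required.

*Case $\tau>1/2$.* Keep the largest $Ck$ coefficients at each cut with probability one, so that $V=0$.

If $C=1$, the discarded weight at cut $j$ is at most $\delta_j$, by (1) for that cut with $y=v$. If $C\ge2$, at most $Ck$ indices have $q_{j,i}\ge1/C$, so (6) with $t=1/C$ bounds the discarded weight. In both cases,

$$
b\le2\Lambda+2\Delta^2. \tag{7}
$$

Since $\sqrt\Lambda=\Lambda^\alpha\sqrt{2/\tau}\le2\Lambda^\alpha$, the error is at most $6\Lambda^\alpha+3\Delta$. ∎

### 4.3 Optimality of the exponent

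*Proof of Theorem 4.1, part 2.* Take $v=v(\varepsilon,D)$ with

$$
K=\big\lceil(2C/\delta)^{1/(2m-1)}\big\rceil,\qquad D=KCk,\qquad\varepsilon=\frac{\delta}{2KC}.
$$

Then $2\le K\le4(C/\delta)^{1/(2m-1)}$ and $K^{-2m}\le\varepsilon\le1/4$. Lemma 2.5 gives $\delta_j\le\delta$ and

$$
T_{Ck}(v)\ge\frac{\sqrt3-1}2\sqrt\varepsilon\ge\frac{\sqrt3-1}{2\sqrt8}\,(\delta/C)^\alpha\ge\frac18(\delta/C)^\alpha .
$$

If $\delta$ is the larger term in the maximum, take instead $\varepsilon=\delta^2/4$, and choose $D$ so that $(Ck/D)^m\le\sqrt\varepsilon$. The product state $\varphi_0$ shows that $\delta_j\le\sqrt\varepsilon\le\delta$. Lemma 2.5 gives $T_{Ck}(v)\ge\frac{\sqrt3-1}{2}\sqrt\varepsilon\ge\delta/8$. ∎

For comparison, (7) holds for every $\tau$. It shows that for fixed $m$, a pure state reaches error $O(\delta)$ with $C=O(1/\delta)$. This order is necessary: the state $v(\delta/(4C),2Ck)$ has $\delta_j\le\delta$, and Eckart–Young gives $\varepsilon_{Ck}\ge\delta/(8C)$.

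## 5 Examples

### 5.1 Power laws

Fix $m$ and $\gamma>1/2$, and put $\beta=2\gamma-1$. Consider all states on $m+1$ sites, of any local dimension, whose $i$th largest Schmidt coefficient is at most $i^{-\gamma}$ at every cut. Let $W(k)$ be the supremum of $T_k$ over this class. Constants in this subsection may depend on $m$ and $\gamma$.

**Theorem 5.1.** *The worst-case error of the best pure approximation in this class is $\Theta(k^{-\beta/2})$. For mixtures,*

$$
W(k)=\begin{cases}\Theta\big(k^{-\beta m/(2m-\beta)}\big),&\beta<m,\\ \Theta\big(k^{-\beta}\big),&\beta>m.\end{cases}
$$

*If $\beta=m$, then $W(k)$ lies between $\Omega(k^{-\beta})$ and $O(k^{-\beta}\log^{m+1}k)$.*

*Proof.* For the upper bounds, let $k\ge2$, $h=\lfloor k/2\rfloor$ and $\theta=2\gamma/(m+1)$. Choose a cutoff $D\ge k$ and put $Z=\sum_{h<i\le D}i^{-\theta}$. At every cut, use

$$
q_i=\begin{cases}1,&i\le h,\\ \min\{1,\ ki^{-\theta}/(2Z)\},&h<i\le D,\\0,&i>D.\end{cases}
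$$

These sum to at most $k$. Indices with $q_i=1$ contribute nothing to $V$ in Lemma 4.2. Hence

$$
b\le\frac m\beta D^{-\beta},\qquad V\le\sum_{h<i\le D}i^{-(m+1)\theta}\Big(\frac{4Zi^\theta}k\Big)^m=\frac{4^mZ^{m+1}}{k^m}.
$$

Note that $(m+1)(1-\theta)=m-\beta$.

- If $\beta<m$, then $Z=O(D^{1-\theta})$. The error is $O(D^{-\beta/2}+D^{m-\beta}k^{-m})$, and we take $D=\lceil k^{2m/(2m-\beta)}\rceil$.
- If $\beta\ge m$, take $D=k^2$. Then $Z=O(k^{1-\theta})$ for $\beta>m$, and $Z=O(\log k)$ for $\beta=m$.

This gives the upper bounds on $W(k)$. Keeping the top $k$ coefficients gives the upper bound for pure states.

For the lower bounds, use $v(\varepsilon,D)$ with $\varepsilon=4^{-\gamma}D^{-\beta}<1/2$. After its largest Schmidt coefficient it has $D$ coefficients equal to $(2D)^{-\gamma}$, so it belongs to the class.

Taking $D=2k$ gives $\varepsilon_k\ge\varepsilon/2=\Omega(k^{-\beta})$. This proves the lower bound for pure states and for $\beta\ge m$.

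For $\beta<m$, take $D=\lceil(2^\gamma k^m)^{2/(2m-\beta)}\rceil$. Then $(k/D)^m\le\sqrt\varepsilon$, and Lemma 2.5 gives $T_k\ge\sqrt\varepsilon/5=\Omega(k^{-\beta m/(2m-\beta)})$. ∎

For a single cut with an exact power law and $1/2<\gamma<1$, the analysis in [HLW25, Section 6.2] places the error between $\Omega(\varepsilon_k^\gamma)$ and $O(\varepsilon_k^{1/(3-2\gamma)})$. The upper bound is tight.

**Corollary 5.2.** *Let $1/2<\gamma<1$. Let $v$ be bipartite, with Schmidt coefficients proportional to $i^{-\gamma}$ for $i\in[d]$. If $d$ is sufficiently large in terms of $k$, then $T_k(v)=\Theta\big(\varepsilon_k(v)^{1/(3-2\gamma)}\big)$.*

*Proof.* We have $\varepsilon_k(v)=\Theta(k^{-\beta})$ and $2-\beta=3-2\gamma$. Theorem 5.1 gives the upper bound.

Let $D=\lceil Lk^{2/(2-\beta)}\rceil$ for a large constant $L$, and suppose $d\ge2D$. The terms with $D<i\le2D$ have total weight $\Theta(D^{-\beta})$. Their normalized sum $v_1$ satisfies

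$$
\|v_1\|_{(k)}^2\le4^\gamma k/D\le4^\gamma L^{-(1-\beta/2)}D^{-\beta/2}.
$$

For large enough $L$, Lemma 2.1 gives $T_k(v)=\Omega(D^{-\beta/2})=\Omega(k^{-\beta/(2-\beta)})$. ∎

### 5.2 Gapped ground states

The two-branch states have correlations that do not decay along the chain. We now show that almost the same loss occurs in gapped systems.

**Theorem 5.3.** *Fix integers $k\ge2$ and $n\ge1$. For every $0<g\le1/2$ and $m\ge\log_2(1/g)$, there is a frustration-free Hamiltonian on $m+1$ sites with the following properties.*

1. *The local dimension depends only on $k$ and $n$. The interactions have strength $O(1)$ and act on at most four consecutive sites.*
2. *The ground state $v$ is unique, and the spectral gap is at least $1/4$.*
3. *The ground state satisfies $\varepsilon_k(v)\le\frac43g^2$ and $\Delta\le2^{n+3}g^2$, but $T_k(v)\ge\frac12g^{1+1/n}$.*

*Proof.* Use the registers of $v(\varepsilon,D)$ with $K=2^{n+1}$ and $D=Kk$. Let $O_j$ and $F_j$ project onto $\Phi_{0,j}$ and $\Phi_{1,j}$ respectively, and set $F_0=O_{m+1}=I$. Put $a_1=g$ and $a_j=1/2$ for $j>1$. Let $\xi_j=\Phi_{1,j}-a_j\Phi_{0,j}$. We use the standard unary clock Hamiltonian

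$$
H=\sum_{j=1}^m(I-O_j-F_j)+\sum_{j=1}^{m-1}O_jF_{j+1}+\sum_{j=1}^mF_{j-1}\,\xi_j\xi_j^\dagger\,O_{j+1}.
$$

*The gap.* For $0\le t\le m$, let $\psi_t$ have $\Phi_{1,j}$ on the first $t$ bonds and $\Phi_{0,j}$ on the others. The first two sums consist of commuting projectors whose common kernel is the span of the $\psi_t$. The third sum is positive semidefinite and preserves this span. So $H\succeq I$ on its orthogonal complement.

On the span, the quadratic form of $H$ at $\sum_tc_t\psi_t$ is

$$
\sum_{j=1}^m|c_j-a_jc_{j-1}|^2=\|(B_0-B_1)c\|^2,
$$

where $(B_0c)_j=c_j$ and $(B_1c)_j=a_jc_{j-1}$. We have $B_0B_0^\dagger=I$, and $B_1$ has operator norm at most $1/2$. So all $m$ singular values of the $m\times(m+1)$ matrix $B_0-B_1$ are at least $1/2$. This proves the bound on the gap. The unique ground state is

$$
v=N^{-1/2}\sum_tc_t\psi_t,\qquad c_0=1,\qquad c_t=2^{1-t}g\quad(t\ge1),
$$

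where $1\le N\le1+\frac43g^2\le\frac43$.

*Single cuts.* The product state $\psi_0$ gives $\varepsilon_k(v)\le\frac43g^2$. For $t\ge1$, let $x_t=N^{-1}\sum_{s\ge t}c_s^2$. Then $\frac34c_t^2\le x_t\le\frac43c_t^2$ and $x_t\le\frac14$.

At cut $t$, the terms with $s<t$ sum to a product vector. The terms with $s\ge t$ are entangled across the cut only through $\Phi_{1,t}$. So the Schmidt spectrum is that of $v(x_t,D)$, and Lemma 2.5 gives $\delta_t\le2Kx_t$. Summing over $t$ yields $\Delta\le\frac{32}9Kg^2\le2^{n+3}g^2$.

*The whole chain.* Let $t=\lceil n^{-1}\log_2(1/g)\rceil\le m$. The normalized sum $v_1$ of the terms with $s\ge t$ equals $\Phi_{1,1}\otimes\cdots\otimes\Phi_{1,t}\otimes\zeta$, for a unit vector $\zeta$ on the remaining bonds. Contracting an MPS with $\zeta$ increases neither its norm nor its ranks at the first $t$ cuts. Lemma 2.4 therefore gives

$$
\|v_1\|_{(k)}^2\le K^{-t}\le2^{-t}g .
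$$

Apply Lemma 2.1, with $P$ projecting the left register of bond $t$ onto label 1. We obtain

$$
T_k(v)\ge\tfrac34c_t-\tfrac12\,2^{-t}g=2^{-t}g\ge\tfrac12g^{1+1/n}.\qquad∎
$$

## 6 Application to sequential truncation

The *randomized sweep* of [HLW25, Section 7] visits the cuts from left to right. At each cut it replaces the current state by a sample from that state's optimal trace-distance ensemble. A branch that was amplified at one cut is therefore amplified again at the next. We show that this can drive the output almost orthogonal to the target.

**Theorem 6.1.** *Let $0<\varepsilon\le1/4$, $m\ge15\ln(1/\varepsilon)+1$, $k=2$ and $v=v(\varepsilon,2)$. The deterministic sweep has error at most $\sqrt\varepsilon$. The average output $\sigma$ of the randomized sweep satisfies*

$$
T(v,\sigma)\ge1-2\varepsilon,
$$

*and a measurement on the first site witnesses this bound.*

*Proof.* In either sweep, the state before cut $j$ has the form $\sqrt{1-x}\,\varphi_0+\sqrt x\,\varphi'$. Here $\varphi'$ is a product state with label 1 on the bonds already visited, and agrees with $\varphi_1$ on the others. For $0<x\le1/2$, its Schmidt vector at cut $j$ is

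$$
s=\big(\sqrt{1-x},\ \sqrt{x/2},\ \sqrt{x/2}\big).
$$

The choice of basis for the repeated coefficient does not affect the argument.

The deterministic sweep always keeps $\varphi_0$. Its output is a normalized orthogonal projection of $v$ that retains weight at least $1-\varepsilon$. This proves the first claim.

For the randomized sweep, let $\lambda$ be the optimal error at the current cut. For three coefficients and $k=2$ we have $\lambda\le1/3$ [HLW25, Section 6.1]. The optimal ensemble is given by [HLW25, Lemma 4.7 and the proof of Theorem 4.8]. Since $s_2=s_3$, their parameters are $\ell=4$ and $r\in\{0,1\}$, which leaves two cases.

- **Case A** ($r=0$). We have $\theta:=2s_2/(1+2\lambda)<s_1/(1+\lambda)$. The output is proportional to $\frac{s_1}{1+\lambda}e_1+\theta e_i$ for some $i\in\{2,3\}$.
- **Case B** ($r=1$). We have $\|s\|_1^2=2+3\lambda$. The output is a uniform superposition of two Schmidt terms, and it includes the first with probability $s_1\|s\|_1-\lambda$.

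In case A, the new weight $x'$ is less than $1/2$, and

$$
\frac{x'}{1-x'}=\frac{2(1+\lambda)^2}{(1+2\lambda)^2}\cdot\frac x{1-x}\ge\frac{32}{25}\cdot\frac x{1-x}. \tag{8}
$$

Initially $x=\varepsilon$. So the first step of type B is preceded by at most $\ln(1/\varepsilon)/\ln(32/25)\le4.1\ln(1/\varepsilon)$ steps. After it, $x$ equals $1/2$ or $1$.

If $x=1$, the state has bond dimension at most 2 and no longer changes. If $x=1/2$, then (8) rules out case A. In that case $\|s\|_1=1+1/\sqrt2$, and the weight stays at $1/2$ with probability

$$
s_1\|s\|_1-\frac{\|s\|_1^2-2}{3}=\frac{4+\sqrt2}6<\frac{10}{11}.
$$

Otherwise the weight becomes 1.

At least $10.9\ln(1/\varepsilon)$ cuts remain after the first step of type B. So $\varphi_0$ survives the sweep with probability at most $(10/11)^{10.9\ln(1/\varepsilon)}\le\varepsilon$. Measuring the label of site 1 therefore gives outcome 0 with probability at most $\varepsilon$ in $\sigma$, and with probability $1-\varepsilon$ in $v$. ∎

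**Discussion.** This is a worst-case example, and it is consistent with the improvements seen numerically on ten qubits in [HLW25]. It shows that the randomized sweep has no error bound that is polynomial in $m$ and a positive power of the single-cut errors. The sampler of Section 4 does have such a bound. It fixes all inclusion probabilities from the original state, and drops the indices whose repeated amplification would cost more than their removal.
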